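# On the Algorithmic Power of Spike Timing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simple spiking neural network (SNN) of Chou, Chung and Lu has non-leaky integrate-and-fire neurons, constant input, instantaneous spikes and connectivity $A^\top A$. Its firing rates solve a convex program. They asked whether the *timing* of its spikes can solve harder problems.

We show that it can solve every problem in PSPACE. For every Turing machine we construct a chain of identical constant-size modules whose spike timing simulates the machine with constant slowdown. The network is symmetric and purely inhibitory, and it has bounded degree and bounded condition number. Its firing rates merely repeat the input. The answer appears as the delay between the spikes of two neurons.

The simulation works for every spiking strength up to the threshold and needs no initialization. It survives arbitrary perturbations of the weights and currents, up to a tolerance independent of the size of the network and the length of the computation. As a consequence, once $A$ has one more column than rows, deciding whether the firing rates converge to the $\ell_1$ minimizer is PSPACE-hard.

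## 1 Introduction

To study a biological system as a natural algorithm, one must first decide what its output is. A spiking network offers two candidates: how often the neurons fire, and when they fire. Whether the second carries computation that the first does not is an old question in neuroscience.

The networks studied by Barrett, Denève and Machens [BDM13] allow a precise form of this question, because their firing rates have a clean description as solutions of a quadratic program. Chou, Chung and Lu [CCL19] isolated a minimal model of this kind and analyzed it as an algorithm for non-negative least squares and $\ell_1$ minimization. In that analysis the individual spikes are a rounding error. They left open whether spike timing can solve more difficult problems [CCL19, Section 1.4].

We answer this question. The rounding error can run a general-purpose computer, reliably and forever, even when the optimization problem is trivial.

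### 1.1 Spiking Neural Networks

A network of $n$ neurons is given by a connectivity matrix $C$, an input current $I\in\mathbb R^n$ and a spiking strength $\alpha\in(0,1]$. If $k_i(t)$ counts the spikes of neuron $i$ up to time $t$, the potentials are

$$u(t)=u(0)+tI-\alpha Ck(t).\tag{1}$$

A neuron fires when its potential reaches the threshold $1$. If several neurons are at or above the threshold, any nonempty subset of them may fire, and this is repeated until none is left. We call such an instantaneous sequence a *cascade*. Our theorems hold for all choices of subsets. The *firing rate* is $x(t)=\alpha k(t)/t$.

The one-sided *simple SNN* of [CCL19] has $C=A^\top A$, $I=A^\top b$ and $u(0)=0$. It is *inhibitory* if $C$ has no negative entry. If the columns of $A$ have unit norm, all neurons have the same reset as well as the same threshold.

The easiest case is that of a square, well-conditioned $A$ with $x^*=A^{-1}b>0$. Then $x^*$ is the unique optimum of both problems treated in [CCL19]. Our main theorem concerns this case.

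### 1.2 Our Results

**Spike timing is universal.**

**Theorem 1 (informal).** *Fix a Turing machine. For each $N$ there is one inhibitory network $C=A^\top A$ with $O(N)$ neurons, bounded degree and bounded condition number, with the following property. Write into the input current any instance that takes space $N$ and time $T<2^N$, together with a time budget. Then:*

- *the limiting firing rates of all non-input neurons are independent of the instance;*
- *from time $O(1+\alpha(N+T))$ on, the delay from a spike of neuron 1 to the next spike of neuron 2 is at most $3\alpha$ if the machine accepts, and at least $48\alpha$ if it rejects.*

*The second statement persists under all perturbations of $C$ and $I$ below a constant size.*

The formal statement is Theorem 3. The perturbed weights need not be symmetric, and the perturbed currents may vary adversarially in time. Universality therefore holds on an open set of networks, and it uses no precision beyond a constant. Predicting spike timing is PSPACE-complete (Corollary 4).

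**Firing rates can be intractable.** When $A$ has more columns than rows, the quadratic program may have many optimal solutions. Timing can then decide which one the network selects.

**Theorem 2 (informal).** *For every sufficiently small fixed $\alpha$, it is PSPACE-hard to distinguish simple SNNs whose firing rates converge to the unique $\ell_1$ minimizer from those whose rates stay a constant distance away from it. This holds when $A$ has just one more column than rows.*

The formal statement is Theorem 5. Unless $\mathrm{P}=\mathrm{PSPACE}$, no efficiently solvable optimization problem predicts the firing rates of all simple SNNs. This is consistent with [CCL19], where $\alpha$ is chosen after $A$.

### 1.3 A Budget View of the SNN Dynamics

Three features of the model stand in the way of computation.

**Spike counts are fixed in advance.** By (1), bounded potentials force $\alpha k(t)=tx^*+O(1)$. Each neuron has a budget that it must spend whatever the data are. We build a gate from a *coarse* neuron with large spikes and a *fine* neuron with tiny spikes, whose columns are almost parallel. During a *reset*, the coarse neuron spends what remains of its budget, and the fine neuron tops up their joint output to a fixed total. Other gates see only the joint output. In a later *test*, the coarse neuron is free to fire or stay silent.

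**Synapses are symmetric.** A gate listens only between its last reset and its test. We stagger the schedules so that in this window it hears the tests of its predecessors, and only a known constant from its successors. Information then flows in one direction.

**Neurons cannot lock to each other.** For almost every $I$, the rates $C^{-1}I$ are rationally independent, so any two clocks drift apart. Each module therefore derives its schedule from a single clock neuron of its own. Modules communicate through the lengths of silent gaps, which can be read at any relative phase.

### 1.4 Related Work

**Spiking networks as optimizers.** The connection between firing rates and convex programs is developed in [BDM13, TLD17, CCL19, MKM20]. These works treat averaged or filtered spike trains as the output.

**Computational power of SNN.** Maass [Maa96] simulated Turing machines with spiking neurons, using directed excitatory and inhibitory synapses, delays and shaped responses. Recent constructions such as [LKS26] also rely on features absent here, including leak, delays and plasticity. We know of no earlier universality theorem for spiking networks with symmetric positive definite connectivity.

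**Symmetric networks.** The closest results concern non-spiking networks. Symmetric threshold networks capture PSPACE/poly with exponentially large weights, but only P/poly with polynomial weights [Orp96]. Šíma and Orponen [SO03] proved a continuous-time universality theorem, again with weights that grow with the network. Goles, Montealegre, Salo and Törmä [GMST16] obtained PSPACE-completeness with bounded symmetric weights by imposing a block-sequential update schedule. Our networks have bounded weights, a strongly convex objective and no external schedule.

**Error diffusion.** A discrete-time relative of the model suggests the opposite conclusion. For error diffusion on an acute simplex with ergodic input, the absorbing set is a single copy of a torus [ANSTW17]. The long-run state then holds nothing beyond the phase of a rotation.

**Borrowed ideas.** Our reset resembles the auto-zeroing of a comparator [ET96]. Directing signals through reciprocal couplings by a multi-phase clock goes back to the parametron [Got59]. The synchronizer in Section 3.7 is the modulo-3 scheme of Nakamura [Nak74]; see also [Gác01]. Self-stabilizing simulation of Turing machines by constant-size processors is due to Abello and Dolev [AD97]. We prove the versions that we need.

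### 1.5 Future Works and Perspectives

Our networks are engineered, and their constants are large. Does a random inhibitory network keep long-term memory in its timing? How close to 1 can the condition number be? Our noise is bounded and adversarial, and it would also be interesting to tolerate the random loss of spikes.

## 2 Preliminaries

### 2.1 Notations

We write $a^+=\max(a,0)$, and $a=b\pm c$ for $|a-b|\le c$. Functions of time are right-continuous with left limits. For an interval $J=(s,t]$, both $\Delta y$ and $y(J)$ denote the increment $y(t)-y(s)$, and $\Delta t=t-s$. Inequalities about increments extend to left limits, and we use this without comment.

### 2.2 Perturbations and runs

**Definition 1 (perturbation).** A *$\rho$-perturbation* of $(C,I)$ is a network with any matrix $C'$ and measurable current $I'(t)$ such that

$$\sum_j|C'_{ij}-C_{ij}|\le\rho,\qquad |I_i'(t)-I_i|\le\rho$$

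for all $i$ and $t$. It may start from any $u(0)\in[-1,1)^n$.

In the proofs we measure time in units of $\alpha$ and use the potentials $w=(u-\mathbf 1)/\alpha$. The threshold becomes $0$, and $\alpha$ survives only in the bound $w_i(0)\ge-2/\alpha$.

**Definition 2 (run).** Let $W$ be a square matrix and $x$ a vector, both entrywise nonnegative. A *$\xi$-run* of $(W,x)$ consists of potentials $w(t)$ and locally finite spike counts $k(t)$, with at most one spike per neuron at each instant, such that for every $i$:

- **(R1)** $\Delta w_i=\big(W(x\Delta t-\Delta k)\big)_i\pm\xi(1+\Delta t)$ on every interval;
- **(R2)** $w_i(t)\le\xi$ at all times;
- **(R3)** $w_i(t-)\ge-\xi$ whenever $i$ fires at time $t$.

The run has *depth* $R\ge1$ if all initial potentials are at least $-R$.

**Lemma 2.1 (perturbations are runs).** *Let $C$ be nonnegative with unit diagonal, let $x\ge0$, and let $I=Cx$. For every $\xi>0$ there is $\rho>0$, depending only on $\xi$ and an upper bound for $\|I\|_\infty$, such that every $\rho$-perturbation is defined for all time and gives a $\xi$-run of $(C,x)$ of depth $2/\alpha$.*

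**Lemma 2.2 (bounded rates).** *In a $\xi$-run with $\xi\le1$,*

$$W_{ii}(\Delta k_i-1)\le3+(1+(Wx)_i)\Delta t .$$

*Proof.* Apply (R1) from the start of the interval until just before the last spike of $i$ in it, and use (R2) and (R3). ∎

**Lemma 2.3 (floor).** *Let $y:[0,\infty)\to\mathbb R$ have no jump below $-c$. Suppose $\Delta y\ge\Delta t/c-c$ on every closed interval throughout which $y<-c$. Then $y(t)\ge-3c$ for all $t\ge c|y(0)|$.*

Lemmas 2.1 and 2.3 are proved in Appendix A.

## 3 A simple SNN algorithm for every problem in PSPACE

Fix a deterministic one-tape Turing machine $\mathcal M$. An *instance* consists of a tape of $N$ cells and an integer $1\le\ell\le N$ such that $\mathcal M$, started at cell 1, stays on the tape and halts at cell 1 in fewer than $2^\ell$ steps. We write it as a word $\omega_1\cdots\omega_N$. The letter $\omega_v$ gives the symbol in cell $v$ and says whether $v=1$, $v=\ell$ and $v=N$.

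**Theorem 3.** *There are constants $n_0,K,\rho>0$, two $n_0\times n_0$ matrices $C_0,C_1$, and a positive vector in $\mathbb R^{n_0}$ for each letter, all depending only on $\mathcal M$, with the following properties. Let $C$ be block tridiagonal with $N$ diagonal blocks $C_0$ and off-diagonal blocks $C_1,C_1^\top$. For an instance $\omega$, let $x^\omega$ be the concatenation of the vectors of its letters, and put $I=Cx^\omega$.*

1. *The matrix $C$ is symmetric and nonnegative, has unit diagonal, and has eigenvalues in $[1/K,K]$. Thus $(C,I)$ is the simple SNN for $A=C^{1/2}$ and $b=Ax^\omega$.*
2. *For every $\alpha\in(0,1]$ and $t\ge K$, its rates satisfy $\|x(t)-x^\omega\|_2\le K\sqrt N/t$. Apart from one neuron per input bit, $x^\omega$ is independent of $\omega$.*
3. *For every $\alpha\in(0,1]$ and every $\rho$-perturbation, the following holds after time $K(1+\alpha(N+2^\ell))$. Neuron 1 fires in every interval of length $K\alpha$. If it fires at $t$, then neuron 2 fires in $(t,t+3\alpha]$ when $\mathcal M$ accepts, and is silent in $(t,t+48\alpha]$ when $\mathcal M$ rejects.*

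### 3.1 Overview of the proof for Theorem 3

Section 3.2 reduces the task to a network with a few feedforward levels and spikes of unequal size. Section 3.3 defines that network. We then analyze its clocks (Section 3.4), a single gate (Section 3.5), and the communication between gates (Section 3.6). Section 3.7 programs the modules, and Section 3.8 assembles the proof.

The program of a module is chosen first. Then come its circuit and an integer $D$, then a small $\varepsilon$, then the constants of Lemma 3.1, and finally $\rho$. None of them depends on $N$, $\omega$ or $\alpha$.

### 3.2 Layered networks

**Definition 3 (layered network).** A nonnegative pair $(W,x)$ is *$K_0$-layered* if each neuron has a level $\operatorname{lev}(i)\in\{1,2,3,4\}$ and a weight $d_i\in[1/K_0,1]$ such that:

- $W_{ij}=0$ whenever $\operatorname{lev}(j)>\operatorname{lev}(i)$;
- within each level, $(d_iW_{ij})$ is symmetric with eigenvalues at least $1/K_0$;
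- the row sums and column sums of $W$, and the entries of $x$, are at most $K_0$.

Given small $\nu>0$ and large $\Lambda$, put

$$a_i=\nu^{\operatorname{lev}(i)}d_i,\qquad G_{ij}=G_{ji}=a_iW_{ij}\quad\text{for }\operatorname{lev}(j)\le\operatorname{lev}(i),\qquad c_i=\sqrt{1-G_{ii}}.$$

Give each neuron $i$ a new *partner* $i'$, and define

$$C=\begin{pmatrix}G+\operatorname{diag}(c)^2&\operatorname{diag}(c)\\ \operatorname{diag}(c)&\mathrm{Id}\end{pmatrix},\qquad \tilde x=(x,\Lambda\mathbf 1).$$

This matrix is symmetric and nonnegative and has unit diagonal.

**Lemma 3.1 (identical neurons suffice).** *For all $K_0$ and $\xi\in(0,1]$ there are $\nu,\Lambda,\xi',K>0$ such that the following holds for every $K_0$-layered $(W,x)$. The eigenvalues of $C$ lie in $[1/K,K]$. In every $\xi'$-run of $(C,\tilde x)$ of depth $R$, there is a time at most $KR$ from which on $w_{i'}\ge-4$ for all $i$, and the functions*

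$$\hat w_i=(w_i-c_iw_{i'})/a_i,$$

*with the spikes of the original neurons, form a $\xi$-run of $(W,x)$ of depth $KR$.*

The powers of $\nu$ make feedback between levels negligible. The partner fires very often. When $i$ fires, it delays its partner, and this cancels all of its unit reset except $G_{ii}$. The proof is in Appendix A.

### 3.3 The network

Let $D\ge48$ be a multiple of $24$, and put

$$L=3D,\qquad\delta=\varepsilon^2,\qquad\sigma=\varepsilon^3.$$

The network consists of $N$ identical modules in a row. A module has a *clock*, a *timer* and an *inverter* for each $j=1,\dots,L-1$, and a fixed set of *gates*. Gate $g$ has a coarse neuron $B_g$ and a fine neuron $F_g$.

| Neuron $i$ | Level | $x_i$ | $W_{ii}$ | Other incoming weights |
|---|---|---|---|---|
| clock | 1 | $1/L$ | $L$ | none |
| timer $j$ | 2 | $(L-j)/(L\sigma)$ | $\sigma$ | $j$ from the clock |
| inverter $j$ | 3 | $(L+j)/(L\sigma)$ | $\sigma$ | $\sigma$ from timer $j$ |
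| $B_g$ | 4 | $2/L$ | $1+\delta$ | $\sigma$ from $F_g$, and those below |
| $F_g$ | 4 | $6/(L\sigma)$ | $\sigma$ | $1$ from $B_g$, and those below |

**Couplings.** Each gate has a *phase* in $\mathbb Z_D$ and is an *input gate*, a *receiver* or a *logic gate*. A *wire* $h\to g$ joins two gates of one module, ends at a logic gate, and advances the phase by $1$ or $2$. A *link* joins a receiver to a single logic gate in an adjacent module, called its *sender*.

Set $e_{gh}=e_{hg}=\varepsilon$ for a wire, $\varepsilon^{3/2}$ for a link, and $0$ otherwise. Both neurons of $g$ receive weight $e_{gh}$ from $B_h$ and weight $\sigma e_{gh}$ from $F_h$.

**Input.** The input gates of module $v$ hold the bits of $\omega_v$. If an input gate holds $0$, we lower $x_{F_g}$ to $(6/L-\varepsilon)/\sigma$. This is the only dependence on $\omega$.

**Schedules.** The time between two clock spikes will be divided into $L$ *slots*, grouped into *blocks* $0,\dots,D-1$ of three slots each. A gate of phase $p$ has its *test* in block $p$, its *first reset* in block $p+D/3$, and its *second reset* in block $p+2D/3$, modulo $D$. Its other blocks are *idle*. Each of its neurons has a charge $\pi_j$ for slot $j$:

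| Block | Charges of $F_g$ | Charges of $B_g$ |
|---|---|---|
| reset | $4,\ 2,\ -2$ | $4,\ 0,\ 0$ |
| test | $0,\ 0,\ 0$ | $2+\theta_g,\ -2-\theta_g,\ 0$ |
| idle | $0,\ 0,\ 0$ | $0,\ 0,\ 0$ |

For both neurons $\sum_{j=0}^{L-1}\pi_j=8$. The neuron receives weight $\sigma(\pi_{j-1}-\pi_j)^+$ from timer $j$ and weight $\sigma(\pi_j-\pi_{j-1})^+$ from inverter $j$ of its module.

To specify $\theta_g$, put

$$\bar z_g=x_{B_g}+\sigma x_{F_g},\qquad \kappa_g=\bar z_g-\frac8L+\sum_he_{gh}\bar z_h,\qquad \tau_g=\theta_g+(D-1)\kappa_g .$$

Let $o_g$ be the number of wires leaving $g$. We fix $\theta_g$, once for all modules, so that in a module with two neighbors and all input bits equal to $1$,

$$\tau_g=4\varepsilon o_g+\begin{cases}\varepsilon/2&\text{for logic and input gates,}\\ \varepsilon^{3/2}/2&\text{for receivers.}\end{cases}\tag{2}$$

In Sections 3.3–3.7, the constants in $O(\cdot)$ depend on $D$ and the circuit but **not on $\varepsilon$**, and $\varepsilon$ is sufficiently small. For example, $\kappa_g,\theta_g=O(\varepsilon)$.

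The network is layered. Take $d_i=\sigma$ for fine neurons and $d_i=1$ otherwise. The first three levels have positive diagonal matrices. With $P_g=y_{B_g}+\sigma y_{F_g}$, the fourth has the symmetric form

$$\sum_g\big(P_g^2+\delta y_{B_g}^2\big)+\sum_{g\ne h}e_{gh}P_gP_h\ \ge\ \sum_g\big(\tfrac12P_g^2+\delta y_{B_g}^2\big).$$

So $K_0$ can be chosen independently of $N$ and $\omega$.

Fix a $\sigma$-run of $(W,x)$ of depth $R$. *Eventually* will mean from time $KR$ on, where $K$ may depend on $\varepsilon$ but not on $N$, $\omega$, $R$ or the run. By Lemma 2.2, all potentials at time $t$ are at least $-K(R+t)$. We may therefore restart the run a bounded number of times without changing the meaning of this word.

### 3.4 One clock delivers every schedule

A *cycle* of a module is the interval $(T,T']$ between consecutive spikes of its clock.

**Lemma 3.2 (clock).** *Eventually the potentials on levels 1–3 are $O(1)$, those of the inverters are $O(\sigma)$, and every cycle has length $L\pm O(\sigma)$. On the initial part $(T,T+\phi]$ of a cycle,*

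$$\sigma\Delta k_{\mathrm{timer}\ j}=(\phi-j)^+\pm O(\sigma),\qquad \sigma\Delta k_{\mathrm{inverter}\ j}=2\phi-(\phi-j)^+\pm O(\sigma).$$

*Proof.* The currents $(Wx)_i$ of the clock, a timer and an inverter are $1$, $1$ and $2$. The clock fires at potential $\pm\sigma$ and then drops by $L$. This gives the cycle length.

If timer $j$ is silent in $(T,T')$, its potential satisfies

$$w(T'-)\ge w(T-)+L-j-O(\sigma)\ge w(T-)+\tfrac12 .$$

If it fires there, then $w(T'-)\ge-O(\sigma)$. So it fires within $O(R)$ cycles, and by (R2) it fires in every later cycle. Hence $w(T)=-j\pm O(\sigma)$. Now (R2) gives $\sigma\Delta k\ge\phi-j-O(\sigma)$. If $\Delta k>0$, then (R3) at the last spike gives $\sigma\Delta k\le\phi-j+O(\sigma)$.

It follows that a silent inverter gains at least $\Delta t/2-O(\sigma)$ on any interval. So it eventually fires, and afterwards its potential is $O(\sigma)$. Its spike count then follows from (R1). ∎

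Slot $j$ of a cycle is $(T+j,T+j+1]$, except that the last slot ends at $T'$. By Lemma 3.2, the timers and inverters contribute

$$\sum_{j=1}^{L-1}(\pi_{j-1}-\pi_j)\Big[(1-j/L)\phi-(\phi-j)^+\Big]\pm O(\sigma)$$

to (R1) for a gate neuron on $(T,T+\phi]$. This piecewise linear function vanishes at $0$ and $L$, and its slope jumps by $\pi_j-\pi_{j-1}$ at $j$. Its slope on slot $j$ is therefore $\pi_j-8/L$.

### 3.5 A gate keeps its budget and decides freely

The *output* of gate $g$ is $Z_g=k_{B_g}+\sigma k_{F_g}$, and its *inhibition* is $H_g=\sum_he_{gh}Z_h$. The *outer window* of a test runs from the start of the preceding second reset to the end of the test block. The *inner window* omits these two blocks.

**Lemma 3.3 (gate).** *There is $c_0=O(1)$ such that eventually the following hold for every gate $g$.*

1. *Both its potentials are $O(1)$.*
2. *It is silent in idle blocks. In a test block, $F_g$ is silent and $B_g$ fires $\beta\in\{0,1\}$ times. We call $\beta$ the* result. *The next two resets have outputs $4-\beta\pm O(\varepsilon)$ and $4\pm O(\varepsilon)$.*
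3. *The result is $1$ if $H_g(\text{outer window})\le\tau_g-c_0\delta$. It is $0$ if $H_g(\text{inner window})\ge\tau_g+c_0\delta$.*
4. *After a result $0$, we have $w_{F_g}\ge-2-O(\varepsilon)$ from the start of that test to the start of the next. After a result $1$, we have $w_{F_g}\le-3+O(\varepsilon)$ from the end of the test to the next reset.*

*Proof.* Drop the subscript $g$ and write $f=w_F$. Let $\Theta$ be the continuous function that is linear on each slot and increases there by the charge of $F$. Define $\Gamma$ in the same way from the charge of $B$ minus that of $F$, with $\Gamma=0$ between blocks. Then $\Gamma>0$ only in test blocks, and $\Gamma<0$ only in the last two slots of resets. Put

$$q=(w_B-f-\Gamma)/\delta.$$

Other gates act equally on $B$ and $F$, so Section 3.4 and (R1) give

$$\Delta f=\Delta\Theta+\kappa\Delta t-\Delta Z-\Delta H\pm O(\sigma)(1+\Delta t),\tag{3}$$

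$$\Delta q=2\Delta t/L-\Delta k_B\pm O(\varepsilon)(1+\Delta t).\tag{4}$$

Thus $q$ is the unspent budget of $B$. By (R2) and (R3), just before a spike,

$$\delta q+\Gamma\ge-2\sigma\ \text{ if $B$ fires},\qquad \delta q+\Gamma\le2\sigma\ \text{ if $F$ fires}.\tag{5}$$

*Step 1: neighbors have a small effect.* Consider the neuron that emits the gate's last spike in an interval. Until that spike it gains $O(1+\Delta t)$ and loses at least $\Delta Z-2$. Hence (R2) and (R3) give $\Delta Z=O(1+\Delta t)$. This holds for every gate, so (3) implies

$$\Delta f=\Delta\Theta-\Delta Z\pm O(\varepsilon)(1+\Delta t).\tag{6}$$

Call the end of the second slot of a reset a *checkpoint*. If $r$ is a checkpoint, then $f(r)\le\sigma$, and $\Theta$ drops by $2$ in the next slot. From the end of that slot until the next reset,

$$f(t)\le-2-\big(Z(t)-Z(r)\big)+O(\varepsilon).\tag{7}$$

*Step 2: the budget stays bounded.* Suppose $q<-1$ throughout an interval. By (5), $B$ can fire only where $\Gamma>0$, that is, in a test block. There (7) gives

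$$w_B=f+\Gamma+\delta q\le-\big(Z(t)-Z(r)\big)+O(\varepsilon),$$

so $B$ fires at most once per cycle. By (4), $\Delta q\ge\Delta t/(2L)-O(1)$. Lemma 2.3 shows that eventually $q\ge-O(1)$.

Next let $y=f-q$. By (4) and (6),

$$\Delta y=\Delta\Theta-2\Delta t/L-\sigma\Delta k_F\pm O(\varepsilon)(1+\Delta t).$$

Suppose $y<-2$ throughout an interval. Just before a spike of $F$ we have $f\ge-\sigma$, and hence $q\ge1$. By (5), the spike lies in the last two slots of a reset. In those slots $\Theta$ rises by at most $2$, so (6), (R2) and (R3) bound $\sigma\Delta k_F$ there by $2+O(\varepsilon)$. Per cycle, $y$ thus gains at least $8-2-4-O(\varepsilon)$, and $\Delta y\ge\Delta t/L-O(1)$. Lemma 2.3 shows that eventually $y\ge-O(1)$.

Since $y+q=f\le\sigma$, both $q$ and $f$ are $O(1)$. This proves part 1, together with

$$w_B=f+\Gamma\pm O(\delta).\tag{8}$$

*Step 3: from a checkpoint to the next reset.* In the third slot of a reset, (6) and (8) give $w_B\le-2+O(\varepsilon)$, so $B$ is silent. The function $\Theta+\kappa t$ decreases there, so (3), (R2) and (R3) bound the output of this slot by $O(\sigma)$. Afterwards, (7) keeps $F$ silent. By (7) and (8), $B$ is silent in idle blocks and fires at most once in a test block.

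*Step 4: resets erase the past.* Let $J$ consist of the first two slots of a reset, ending at the checkpoint $r$. Suppose the gate fires in $J$, for the last time at $t$. If $B$ fired at $t$, then (8) would give $f(t-)\ge-\Gamma(t)-O(\delta)$. The schedule gives $\Theta(r)-\Theta(t)\ge2+\Gamma(t)$. Then (6) would give $f(r)\ge1-O(\varepsilon)$, contrary to (R2). So only $F$ fires at $t$. As $\Theta+\kappa t$ increases on $J$, equation (3) yields

$$-H(J)-O(\sigma)\le f(r)\le\sigma.\tag{9}$$

In particular $f(r)=O(\varepsilon)$.

Between consecutive checkpoints $\Theta$ rises by $4$. If the gate is silent in $J$, Step 3 shows that $f$ has gained at least $2$ since the previous checkpoint. This can happen only $O(1)$ times in a row, and it cannot follow a checkpoint satisfying (9). So eventually (9) holds at every checkpoint. By (6), the output between consecutive checkpoints is $4\pm O(\varepsilon)$. With Step 3, this proves part 2.

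Between resets we now have $f=-2\pm O(\varepsilon)$, lowered by $1$ after a test spike. In the third slot of a reset, $f\ge-2-O(\varepsilon)$. Within $J$, we have $f\ge-1-O(\varepsilon)$ just after any spike, and $f$ falls by at most $O(\varepsilon)$ while the gate is silent. This proves part 4.

*Step 5: the decision.* Let $r$ be the checkpoint of a second reset. In the following test block, until $B$ fires, (3), (8) and Step 3 give

$$w_B(t)=f(r)-\big(H(t)-H(r)\big)+\big[-2+\Gamma(t)+\kappa(t-r)\big]\pm O(\delta).$$

The bracket is largest at the end of the first slot of the test. There $t-r=D-1\pm O(\sigma)$, so its value is $\tau\pm O(\sigma)$. By (9), the quantity $f(r)-(H(t)-H(r))$ lies between $-H(\text{outer window})-O(\sigma)$ and $-H(\text{inner window})+\sigma$.

Take $c_0$ large. Under the first hypothesis of part 3, silence of $B$ would violate (R2). Under the second, a spike would violate (R3). ∎

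### 3.6 Communication through symmetric synapses

**Lemma 3.4 (wires are directed).** *Eventually, in every test:*

- *a logic gate returns the NOR of the latest results of its predecessors;*
- *an input gate returns its bit;*
- *a receiver whose sender exists returns $1$ if the sender is silent in the outer window, and $0$ if the sender has output at least $1$ in the inner window.*

*Proof.* Let $g$ have phase $p$, so its outer window consists of blocks $p-D/3,\dots,p$. Let $j\in\{1,2\}$. For a predecessor of phase $p-j$, the only non-idle block in this window is its test. For a successor of phase $p+j$, it is its second reset, block $p+j-D/3$. Both lie in the inner window. By Lemma 3.3(2), on either window,

$$\Delta H_g=\varepsilon\sum_{h\to g}\beta_h+4\varepsilon o_g+\varepsilon^{3/2}\sum_{h\text{ linked to }g}\Delta Z_h\pm O(\varepsilon^2).$$

Now apply Lemma 3.3(3), recalling that $\delta=\varepsilon^2$.

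For a logic gate, both the link term and the deviation of $\tau_g$ from (2) are $O(\varepsilon^{3/2})$. The result is therefore $1$ exactly when all $\beta_h$ vanish. An input gate has no predecessors or links. Its threshold is (2) if it holds $1$, and is lower by $(D-1)\varepsilon$ if it holds $0$. A receiver with a sender has no predecessors and satisfies (2), which gives the last claim. ∎

All senders will have phase $0$. The *value* of a sender during a cycle of its module is its result in that cycle. We link each sender to twelve receivers in each adjacent module, with phases $0,D/12,\dots,11D/12$. Their tests form a sequence with spacing $L/12\pm O(\sigma)$.

The *reading* in a cycle of the receiving module is $0$ if one of these twelve tests and its predecessor in the sequence both return $1$. Otherwise the reading is $1$.

**Lemma 3.5 (reading at any relative phase).** *Eventually, if the sender has value $\beta$ throughout $[T-L/2,T']$, the reading in the cycle $(T,T']$ is $\beta$.*

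*Proof.* All relevant windows lie in $[T-L/2,T']$. The lengths below are correct up to $O(\sigma)$, and $L\ge144$.

Let $\beta=1$. Every $L/3$ time units the sender starts a block of length $3$ with output at least $1$. Two consecutive inner windows have length $L/3-3$ and are offset by $L/12$. The starting times for which a block fits inside one of them form an interval of length $5L/12-6\ge L/3+6$. So one of any two consecutive tests returns $0$.

Let $\beta=0$. Modulo $L$, the sender is silent on an arc of length $2L/3-3$, from its second reset to its next first reset. Two consecutive outer windows cover an interval of length $5L/12+3$. The twelve such intervals are equally spaced modulo $L$, and the available slack is $L/4-6\ge L/12+18$. So one of them lies in the silent arc. ∎

**Lemma 3.6 (modules are automata).** *Fix any finite automaton whose next state depends on its present state, its input letter, and one reading of the state of each neighbor. There are $D$ and a circuit such that eventually each module performs one step of this automaton per cycle.*

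*Proof.* Store each state bit as the value of a logic gate of phase $0$, and make this gate a sender. In additional gates of phase $0$, store the last result of each group of twelve receivers from the previous cycle. Give the input gates phase $0$. The new stored bits are then a fixed Boolean function $\Psi$ of the stored bits, the input bits and this cycle's receiver results. Unused bit patterns are interpreted as arbitrary states. The function $\Psi$ does not depend on $D$.

From one even phase to the next, we can compute a NOR, using wires that advance by $2$. We can also copy a bit, using two successive negations. Copy all arguments of $\Psi$ forward to phase $11D/12$. The remaining phases accommodate any NOR circuit of depth at most $D/24$ ending at phase $D\equiv0$. Take $D$ large enough for $\Psi$ and apply Lemma 3.4. ∎

### 3.7 From drifting modules to a Turing machine

A *cellular automaton* with input $\omega$ has a finite set of symbols and a synchronous rule

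$$z_v^{m+1}=\Phi(\omega_v,z^m_{v-1},z_v^m,z^m_{v+1}).$$

The end cells recognize themselves from $\omega_v$ and ignore the missing neighbor.

**Lemma 3.7 (synchronization).** *For every $\Phi$, the modules can be programmed so that, from some time $t_1\le KR$ on, the following holds. There is an orbit $z^0,z^1,\dots$ of $\Phi$ such that, for each $m\ge0$, at every time after $t_1+O(N+m)$ module $v$ holds $z_v^{m'}$ for some $m'\ge m$.*

*Proof.* A module has a *register* containing a height modulo $3$, a current symbol and a previous symbol. It counts *rounds* of ten cycles and records its last three readings of each neighbor's register.

At the end of a round it *moves* if, for each neighbor, the three readings agree and show a height equal to its own or one greater. It applies $\Phi$, using the neighbor's current symbol in the first case and its previous symbol in the second. It saves its old symbol as the previous one and increments its height.

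Changes of a register are at least ten cycles apart. By Lemma 3.5, each change spoils at most two consecutive readings. So three equal readings give the true register at some moment in those three cycles.

We claim that, after the first two rounds, each move obeys the rule with respect to the neighbors' *actual* registers. Order simultaneous moves arbitrarily. Suppose $v$ moves, and a neighbor $v'$ has moved since the moment seen by $v$. Then $v'$ moved exactly once, within the last three cycles of $v$. Its own readings were taken within the last seven cycles of $v$, so they showed the present register of $v$. Each module thus saw the other's height minus its own in $\{0,1\}$ modulo $3$, which forces equal heights. Hence $v'$ is now one ahead, and its previous symbol is the one used by $v$. This proves the claim.

Choose $t_1$ after these initial rounds. Since the modules form a path, their heights at $t_1$ lift to integers with maximum $0$ and with neighbors differing by at most $1$. Moves preserve the bound on differences. For $m\ge0$, let $z^m_v$ be the current symbol of $v$ at height $m$. By the claim, these symbols form an orbit of $\Phi$.

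Finally, consider a module of minimal height. Until it moves, each neighbor moves at most once, and each such move obstructs at most one of its rounds. So it moves within four rounds. The minimal height starts at $-N$ or more and rises by one every $O(1)$ time units. ∎

The configuration $z^0$ is arbitrary, so the automaton must initialize itself.

**Lemma 3.8 (restarting).** *There is a rule $\Phi$, depending only on $\mathcal M$, such that from every configuration a designated bit of cell 1 equals the answer of $\mathcal M$ at all steps after $4\cdot2^\ell$.*

*Proof.* Each cell has a counter bit and a carry bit. At each step it adds an incoming carry to its counter bit and stores the new carry. The incoming carry is $1$ for cell $\ell$, and otherwise is the carry of the right neighbor. If the incoming carry is $1$ exactly once every $p$ steps, then from the next step on the outgoing carry is $1$ exactly once every $2p$ steps. So from step $\ell$ on, cell 1 produces a pulse exactly once every $2^\ell$ steps.

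A second track simulates $\mathcal M$ in the usual way, resolving conflicts between heads arbitrarily. A pulse restores the input symbol of cell 1, puts a head in the start state there, and creates a *flag* there. Flags move one cell to the right per step. A flagged cell acts as if its right neighbor had no head. A cell whose left neighbor is flagged acts as if it held its input symbol, and as if neither it nor its right neighbor had a head.

By induction on $j<2^\ell$, at $j$ steps after such a restart, the cells up to $j+1$ agree with the true computation after $j$ steps. Among them only cell $j+1$, if it exists, is flagged. Cell 1 is therefore always correct after the first regular restart. Let it overwrite the designated bit whenever it holds a halted head. ∎

### 3.8 Proof of Theorem 3

Take the rule of Lemma 3.8, the program of Lemma 3.7 and the circuit of Lemma 3.6. Fix $\varepsilon$ small enough for Sections 3.3–3.7. Apply Lemma 3.1 with $\xi=\sigma$, put $x^\omega=\tilde x$, and take $\rho$ from Lemma 2.1 with tolerance $\xi'$. Grouping the neurons by module gives the block structure and part 1.

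Every $\rho$-perturbation gives a $\xi'$-run of depth $R=2/\alpha$, and hence, after a transient, a $\sigma$-run of the layered network. All transients last $KR$ rescaled time units, which is a constant in the original time. Afterwards $\hat w$ is bounded by Lemmas 3.2 and 3.3, and the partners' potentials are bounded by Lemma 3.1. So $u$ is bounded. In the unperturbed network,

$$C(x(t)-x^\omega)=(u(0)-u(t))/t,$$

which proves part 2.

Let neuron 1 be the clock of module 1. Let neuron 2 be the coarse neuron of the *output gate*, the gate that stores the designated bit of this module's current symbol. After a further $O(N+2^\ell)$ rescaled time units, the result of this gate is always the answer. Its phase is $0$. So after a clock spike at $T$, neuron 2 fires in $(T,T+3]$ if the answer is $1$, and is silent in $(T,T+D]$ otherwise. Multiplying time by $\alpha$ gives part 3. ∎

**Corollary 4.** *The following problem is PSPACE-complete. The input is a rational, symmetric, positive definite, nonnegative $C$ with unit diagonal, a rational $I$, and an integer $T$ in binary. Run the network with $\alpha=1$ and $u(0)=0$, with tied neurons firing together. Is some spike of neuron 1 in $[T,2T]$ followed within three time units by a spike of neuron 2?*

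*It remains hard for bounded degree and bounded condition number, under the promise that all perturbations of a fixed size give the same answer.*

*Proof.* The next spike occurs at time $\min_{i:I_i>0}(1+(Ck)_i)/I_i$. A simulation therefore needs only $k$ and the time of the last spike of neuron 1. These have polynomially many bits up to time $2T+3$.

For hardness, apply Theorem 3 to a machine for a PSPACE-complete language. Pad the tape to a polynomial length $N$ for which $\ell=N$ is valid, and take $T=\lceil K(2+N+2^N)\rceil$. The entries of $C$ and $I$ come from a fixed finite set. Round them to rationals closely enough to preserve part 1, with a larger $K$, and to obtain a $\rho/2$-perturbation. ∎

## 4 The firing rates of a simple SNN are hard to predict

We now add two neurons that convert the timing signal into a rate. Let $A$, $b$ and $n=n_0N$ be as in Theorem 3.

**Theorem 5.** *There are $\alpha_0,c>0$, depending only on $\mathcal M$, such that the following holds for every $\alpha\in(0,\alpha_0]$. Each instance $\omega$ determines a matrix $A'\in\mathbb R^{(n+1)\times(n+2)}$ with unit columns and a vector $b'$, for which $(x^\omega,1,0)$ is the unique minimizer of $\|x\|_1$ subject to $A'x=b'$. In the simple SNN for $(A',b')$:*

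- *if $\mathcal M$ rejects, then $x(t)\to(x^\omega,1,0)$;*
- *if $\mathcal M$ accepts, then $\liminf_{t\to\infty}x_{n+2}(t)\ge c$.*

*The weights and currents lie in a finite set depending only on $\mathcal M$ and $\alpha$, and can be listed in polynomial time.*

*Proof.* Let $F$ be the fine neuron of the output gate, and let $V$ be an inverter of module 1. For $i\in\{F,V\}$ we have $G_{ii}=a_i\sigma$, so

$$U_i:=\frac{u_i-c_iu_{i'}}{a_i}=m_i+\alpha\hat w_i,\qquad m_i:=\frac{\sigma}{1+c_i}\in[\sigma/2,\sigma].$$

Set $\alpha_0=\sigma/5$ and $\lambda=(m_F-5\alpha/2)/m_V\in[0,2]$. Define $\mu\in\mathbb R^n$ by $\mu^\top u=\lambda U_V-U_F$. Then

$$\mu^\top u=\alpha\big(-\tfrac52-\hat w_F+\lambda\hat w_V\big),\qquad \mu^\top\mathbf 1=-\tfrac52\alpha.\tag{10}$$

The vector $\mu$ has at most four nonzero entries, all bounded. For small $\zeta>0$, depending on $\mathcal M$ and $\alpha$, put

$$A'=\begin{pmatrix}A&0&\zeta A\mu\\0&1&\chi\end{pmatrix},\qquad b'=\begin{pmatrix}b\\1\end{pmatrix},\qquad \chi=\sqrt{1-\zeta^2\|A\mu\|_2^2}=1-O(\zeta^2).$$

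Here the constants in $O(\zeta)$ and $O(\zeta^2)$ depend only on $\mathcal M$.

*The minimizer.* Let $v^*$ have inner product $1$ with the first $n+1$ columns. By (10), its inner product with the last column is $\chi-5\zeta\alpha/2\in(0,1)$. Every feasible $x$ therefore has $\|x\|_1\ge\langle v^*,b'\rangle$, with strict inequality if $x_{n+2}\ne0$. The only feasible vector with $x_{n+2}=0$ is $(x^\omega,1,0)$, and it attains equality.

*The dynamics.* The new network is an $O(\zeta)$-perturbation of the disjoint union of $(C,I)$ and a pair of neurons whose weights and currents all equal $1$. By Lemma 2.1, for small $\zeta$ it gives a run of this union with tolerance as small as we wish. So Section 3 applies to the first $n$ neurons. Also, by (R1)–(R3), the new pair eventually fires at least once in every three rescaled time units. Since $u(0)=0$,

$$u_{n+2}=\chi u_{n+1}+\zeta\mu^\top u\tag{11}$$

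at all times. Neuron $n+1$ receives no excitation, so $u_{n+1}\le1$ even within a cascade.

Suppose $\mathcal M$ rejects. At all late times, $\hat w_F\ge-2-O(\varepsilon)$ by Lemma 3.3(4), and $\hat w_V\le\sigma$. These bounds also hold within cascades, up to $O(\zeta)$: only neuron $n+2$ can raise $\hat w$, and it fires at most once in a cascade. By (10), $\mu^\top u<0$. By (11), neuron $n+2$ never fires again. The other potentials are bounded and their columns are independent, so (1) gives $x(t)\to(x^\omega,1,0)$.

Suppose $\mathcal M$ accepts. By Lemmas 3.2 and 3.3(4), every late cycle of module 1 contains an interval of length $D-3\ge45$ on which $\mu^\top u\ge\alpha/4$. Neuron $n+1$ cannot fire in the interior of this interval. Otherwise (11) would give $u_{n+2}(t-)\ge\chi+\zeta\alpha/4>1$. The pair does fire there, so neuron $n+2$ fires in every late cycle. We may take $c=1/(2L)$. ∎

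Taking a machine for a PSPACE-complete language gives Theorem 2.

## A Missing proofs for Theorem 3

### A.1 Proofs for the properties of runs

*Proof of Lemma 2.1.* Take $\rho\le1/8$ and use rescaled units. Just before a cascade, all potentials are at most $0$. As long as no neuron has fired twice in it, each neuron has received excitation at most $\rho$. A neuron that has fired then has potential at most $\rho-(1-\rho)<0$. So no neuron fires twice, and (R2) and (R3) hold with tolerance $\rho$.

Let $m$ be the largest number of spikes of any one neuron in an interval. Follow that neuron until just before its last spike. This gives

$$-\rho\le(\|I\|_\infty+1)\Delta t-(m-1)+\rho m.$$

Hence $m\le2(\|I\|_\infty+2)(1+\Delta t)$, and spike times cannot accumulate. The error in (R1) is at most $\rho(m+\Delta t)$, which is at most $\xi(1+\Delta t)$ for small $\rho$. ∎

*Proof of Lemma 2.3.* Let $t\ge c|y(0)|$ and suppose $y(t)<-c$. We cannot have $y<-c$ on all of $[0,t]$, since the hypothesis would then give $y(t)\ge-c$. Let $s$ be the infimum of those $s'$ for which $y<-c$ on $[s',t]$. Then $y(s)\ge-c$ or $y(s-)\ge-c$, so $y(s)\ge-2c$. If $s=t$ we are done. Otherwise apply the hypothesis on $[s',t]$ and let $s'\downarrow s$. ∎

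### A.2 Proof for the reduction to identical neurons

*Proof of Lemma 3.1.* Here $O(\cdot)$ depends only on $K_0$.

*Choice of $\nu$.* Multiply $G$ on both sides by $\operatorname{diag}(\nu^{-\operatorname{lev}(i)/2})$. The blocks within levels become $(d_iW_{ij})$, and the remainder has norm $O(\sqrt\nu)$. For small $\nu$, the eigenvalues of $G$ are therefore at least $\nu^4/(2K_0)$. The quadratic form of $C$ is

$$y^\top Gy+\sum_i(c_iy_i+y_{i'})^2,$$

and its row sums are bounded. This gives the eigenvalue bounds.

The matrix $W'=\operatorname{diag}(a)^{-1}G$ is nonnegative and has the same diagonal as $W$. The difference $W'-W$ is nonnegative with row sums $O(\nu)$. By Lemma 2.2, in a $\xi/2$-run of $(W',x)$ all counts satisfy $\Delta k_i=O(1+\Delta t)$. For small $\nu$, such a run is thus a $\xi$-run of $(W,x)$. Fix such a $\nu\le1/2$ for which also $G_{ii}\le3/4$, so that $c_i\ge1/2$.

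*Choice of $\Lambda$ and $\xi'$.* Take a $\xi'$-run of $(C,\tilde x)$ with $\xi'\le1/4$, and put $g_i=w_i-c_iw_{i'}$. The partner's spikes cancel in this difference, so

$$\Delta g_i=\big(G(x\Delta t-\Delta k)\big)_i\pm2\xi'(1+\Delta t).\tag{12}$$

Just before a spike of $i$ we have $g_i\ge-2\xi'$. Just before a spike of $i'$ we have $g_i\le2\xi'$. It remains to bound $g_i$ from above at all late times.

Let $K_1$ be a constant with $K_1\ge2+\max_i(Gx)_i$. Take $\Lambda$ so large that $G_{ii}(\Lambda-1)\ge K_1+1$ for all $i$. Fix $t$. Suppose $i'$ last fired at time $t-s$, and $i$ has fired $m$ times since then. Then $w_{i'}(t-s)\ge-3$, and the current of $i'$ is at least $\Lambda$. So (R1) and (R2) force $m\ge(\Lambda-1)s-4$. By (12),

$$g_i(t)\le4\xi'+K_1s-G_{ii}\big((\Lambda-1)s-4\big)^+\le4\xi'+\frac{4K_1}{\Lambda-1}.$$

If $i'$ has not yet fired, the same argument from time $0$ gives $m\ge(\Lambda-1)t-R-1$ and $g_i(t)\le2R+3-t$. This is at most $0$ for $t\ge5R$.

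For large $\Lambda$ and small $\xi'$, the functions $\hat w_i=g_i/a_i$ therefore form a $\xi/2$-run of $(W',x)$ from time $5R$ on.

*Lower bounds.* After time $5R$ we have $g_i\le1/4$. Just before a spike of $i$ or $i'$, it follows that $w_{i'}\ge-1$. The spikes at that instant lower $w_{i'}$ by at most $2+\xi'$. While the pair is silent, $\Delta w_{i'}\ge(\Lambda-1)\Delta t-\xi'$. So $w_{i'}\ge-4$ from the pair's first spike after $5R$ on.

Finally, Lemma 2.2 bounds all potentials at time $t$ below by a constant multiple of $-(R+t)$. Hence this first spike occurs by a constant multiple of $R$, uniformly in $i$. At that time the depth of $\hat w$ is also at most a constant multiple of $R$. ∎
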